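\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\FF{\mathbb{F}}
\def\rv{\boldsymbol\varrho}
\def\GW{\mathfrak S_{GW}}
\def\Cc{\mathcal C(J,h)}
\def\Pc{\mathcal P}

\begin{document}

\title{Gray-Wyner Networks with Many Correlated Sources:\\ The Worst-Case Symmetric Region and\\ Transmit-Receive Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gray-Wyner network with $N$ discrete memoryless sources has a link of rate $\rho_S$ for every nonempty subset $S$ of its $N$ decoders. It is the first step of the two-step approach to caching correlated files. This paper determines its symmetric rate region for the worst-case source as $N$ grows. Let the joint entropy be at most $J$, and the entropy of each file at most $h$. Every symmetric rate-tuple with $\sum_S \rho_S/(J-h+hN/|S|)\ge 1$ is achievable for every such source. Conversely, for every $\epsilon>0$ and all large $N$, there is such a source for which no code, symmetric or not, brings this sum below $1-\epsilon$. The same code and converse give the exact universal trade-off between storage and retrieval: every library can be stored at $\sigma$ times its joint entropy, with each file recovered by reading $\tau$ times its own entropy, if and only if $1/\sigma+1/\tau\le 1$. In particular, a factor of two in both rates always suffices and cannot be improved. For two-step caching with a correlation-unaware second step, we obtain the worst-case rate in the limit $J/h\to\infty$ for up to five receivers, and for any number of receivers under uncoded prefetching. With up to five receivers, no coded multicast gain survives in this worst case.
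\end{abstract}

\section{Introduction}\label{sec:intro}

Caches at the receivers of a broadcast link allow one coded transmission to serve several different requests \cite{MN14}. To carry this gain over to correlated content, Hassanzadeh, Tulino, Llorca and Erkip \cite{HTLE17,HTLE20} proposed a two-step scheme. A Gray-Wyner encoder first represents the $N$ files by one description for each nonempty subset of files. A caching scheme then handles these descriptions as if they were independent. They analyzed the scheme for two and three files. The second step has been studied for more files in \cite{YG18,WTJC19}, with the descriptions taken as given. What the overall scheme can do for a large library depends on the rate region of the Gray-Wyner network with $2^N-1$ links, which \cite{HTLE17} points to as unknown.

Gray and Wyner found this region for two sources \cite{GW74}. Their solution extends to $N$ sources when only the common link and the private links are used \cite{LXC10,TSP11}. For the full network, an inner bound with three decoders is given in \cite{VAR12}. Nayak, Ramaswamy and Rose \cite{NRR05} arrived at the same network from a storage problem. The sum of all link rates, or \emph{transmit rate}, is the space taken by the library. The sum of the rates that reach one decoder, or \emph{receive rate}, is the amount read to answer one query. Joint compression minimizes the first, and separate compression minimizes the second. For two sources, the trade-off between them connects the common informations of Wyner and of G\'acs and K\"orner \cite{VAR11}. For many sources, we know of no earlier result that keeps both rates within a constant factor of their minima.

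This paper asks which rates can be guaranteed when only the joint entropy and the file entropies are specified. The main contributions are as follows.
\begin{itemize}
\item We determine the symmetric Gray-Wyner region of the worst-case library with joint entropy at most $J$ and file entropies at most $h$, up to a factor that tends to one as $N\to\infty$. It is the half-space
\[
\sum_S\frac{\rho_S}{J-h+hN/|S|}\ge 1
\]
(Theorems~\ref{thm:sym} and~\ref{thm:main}). The converse applies to all codes and all rate-tuples.

\item We show that, for every library $X=(X_1,\dots,X_N)$ and every transmit rate $T>H(X)$, the receive rates
\[
r_i=\frac{T}{T-H(X|X_i)}\,H(X_i),\qquad i=1,\dots,N,
\]
are simultaneously achievable (Theorem~\ref{thm:product}). The overhead factors $(\sigma,\tau)$ in transmit and receive rate that can be guaranteed for all libraries are exactly those with $1/\sigma+1/\tau\le1$ (Corollary~\ref{cor:tr}). The cut-set bounds therefore describe the transmit-receive region of every library within a factor of two, regardless of $N$ and the alphabets, and no smaller factor works for all libraries.

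\item We find the rate of the two-step caching scheme for the worst-case library as $J/h\to\infty$. This is done for any number $K$ of receivers under uncoded prefetching, and for $K\le5$ with an arbitrary correlation-unaware second step (Theorem~\ref{thm:twostep}). For $K\le 5$, the supremum of the ratio between the two-step rate and the optimal rate is $K$. In the two-receiver network of \cite{HTLE17}, with the number of files unrestricted, it is two.
\end{itemize}

The code is an adaptation of the subset construction of Maddah-Ali and Niesen \cite{MN14,MN15}. That construction is known to serve requests for functions of the library \cite{LWG17,WSJTC21}. Here it is used as a source code, with one virtual cache for each file.

The converse rests on the following observation. If a description tells a decoder something about its file, then knowing the file makes the description that much more compressible. Some libraries contain families of files that have barely more entropy than a single file, yet meet almost any given set of decoders. Revealing one such family collects the savings on all widely shared descriptions at once.

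The paper is organized as follows. Sec.~\ref{sec:model} gives the model. Sec.~\ref{sec:scheme} presents the Gray-Wyner code, and Sec.~\ref{sec:mr} combines it with a multiple-request caching scheme. Sec.~\ref{sec:opt} proves the converses and the optimality results, and Sec.~\ref{sec:concl} concludes.

\section{System Model and Problem Statement}\label{sec:model}

A \emph{library} is a discrete memoryless source $X=(X_1,\dots,X_N)$ with finite alphabets. For block length $F$, file $i\in[N]=\{1,\dots,N\}$ is the sequence $X_i^F$. We write $X_B=(X_i:i\in B)$. Logarithms are binary, and $H_b$ is the binary entropy function. For $0<h\le J$, let $\Cc$ be the class of libraries, with any number of files, such that
\[
H(X)\le J\qquad\text{and}\qquad H(X_i)\le h\quad\text{for all } i.
\]

\subsection{Gray-Wyner Network}

For each nonempty $S\subseteq[N]$, the encoder maps $X^F$ to a description $W_S$ of at most $F\rho_S$ bits. Decoder $i$ estimates $X_i^F$ from $(W_S:i\in S)$.

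\begin{definition}
A rate-tuple $\rv=(\rho_S)$ is \emph{achievable} if there is a sequence of such codes in which the error probability of every decoder vanishes as $F\to\infty$. The \emph{Gray-Wyner region} $\GW$ is the closure of the set of achievable rate-tuples.
\end{definition}

As usual, we also call the boundary points of $\GW$ achievable. The region is convex by time sharing, and increasing a rate preserves achievability. The transmit rate and the receive rates of $\rv$ are
\[
T(\rv)=\sum_S\rho_S,\qquad r_i(\rv)=\sum_{S\ni i}\rho_S .
\]
Every $\rv\in\GW$ satisfies the cut-set bounds $T(\rv)\ge H(X)$ and $r_i(\rv)\ge H(X_i)$.

\begin{definition}
A rate-tuple is \emph{symmetric} if $\rho_S$ depends only on $|S|$. The \emph{worst-case symmetric region} $\mathfrak U_N(J,h)$ is the set of symmetric rate-tuples that belong to $\GW$ for every $N$-file library in $\Cc$.
\end{definition}

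The libraries in this definition need not be symmetric. For $S\subseteq[N]$, let $\pi_S=|S|/N$ be the fraction of decoders in $S$. The results are stated in terms of
\begin{equation}\label{eq:phi}
\omega(\pi)=\frac{\pi}{h+(J-h)\pi},\qquad
\Phi(\rv)=\sum_S\omega(\pi_S)\rho_S=\sum_S\frac{\rho_S}{J-h+h/\pi_S}.
\end{equation}
The function $\omega$ is increasing and concave on $[0,\infty)$, with $\omega(0)=0$ and $\omega(1)=1/J$.

\subsection{Broadcast Caching Network}

A sender that holds the library serves $K$ receivers over an error-free broadcast link. In a \emph{cache-aided coded multicast} (CACM) scheme, receiver $k$ first stores a function $Z_k$ of $X^F$ of at most $FM$ bits. The demand $\mathbf d\in[N]^K$ is then revealed to all parties, and the sender transmits a codeword $Y_{\mathbf d}$ of at most $FR$ bits. Receiver $k$ must recover $X_{d_k}^F$ from $(Y_{\mathbf d},Z_k)$. The optimal peak rate $R^*(M)$ is the infimum of the rates $R$ for which the error probability can be made to vanish for every demand. As in \cite{HTLE17}, the infimum is over the closure of the set of achievable pairs $(R,M)$.

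In the two-step scheme of \cite{HTLE17}, called GW-CACM, the second step is unaware of any correlation among the descriptions. We formalize this as follows.

\begin{definition}\label{def:twostep}
Let $R_{MR}(M,\rv)$ be the optimal peak rate of the \emph{multiple-request} problem in which the $W_S$ are independent uniform strings of $F\rho_S$ bits, and receiver $k$ must recover $(W_S:d_k\in S)$. The GW-CACM rate of a library is
\[
R_{GW}(M)=\inf\{R_{MR}(M,\rv):\rv\in\GW\},
\]
and $\bar R_{GW}(M)$ is its supremum over $\Cc$. A superscript $u$ on these quantities indicates \emph{uncoded prefetching}, in which each cache stores a fixed subset of the description bits.
\end{definition}

Without the superscript, the second step may use any placement and delivery, including nonlinear ones.

\section{Proposed Gray-Wyner Scheme}\label{sec:scheme}

The scheme does not look for information common to several files. Each decoder is given the entire library on a small part of the block. It uses this to cancel the files of the other decoders from shared sums.

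\begin{example}
Take a three-file library in $\Cc$, and use only the links shared by two decoders. Divide the $F$ positions into three equal blocks labeled $12$, $13$ and $23$. Let $V_A$ be the library on block $A$, compressed at rate $J$. Let $V_i'$ and $V_i''$ be the two halves of file $i$ on the block whose label omits $i$, each compressed at rate $h$. The descriptions are
\[
W_{12}=(V_{12},\,V_1'\oplus V_2'),\qquad
W_{13}=(V_{13},\,V_1''\oplus V_3'),\qquad
W_{23}=(V_{23},\,V_2''\oplus V_3'').
\]
Decoder $1$ obtains the library on blocks $12$ and $13$. It computes $V_2'$ and $V_3'$, cancels them, and recovers its file on block $23$. The other decoders act in the same way. Each link has rate $J/3+h/6$.
\end{example}

\subsection{General Construction}

\begin{lemma}\label{lem:code}
Let $J\ge H(X)$ and $h_i\ge H(X_i)$ for all $i$. Let $(q_A)$ be a probability distribution on the subsets of $[N]$. For each $A$ and each $i\notin A$, let $f_i(A,S)\ge 0$ satisfy $\sum_S f_i(A,S)=q_A$, and let $f_i(A,S)=0$ unless $i\in S\subseteq A\cup\{i\}$. Then $\GW$ contains the rate-tuple
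\begin{equation}\label{eq:code}
\rho_S=Jq_S+\max_{i\in S}\;h_i\sum_{A\not\ni i}f_i(A,S).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Divide the positions into blocks indexed by $A\subseteq[N]$, of lengths $Fq_A$. For each $i\notin A$, divide block $A$ into pieces $(i,A,S)$ of lengths $Ff_i(A,S)$. Rounding these lengths does not affect the rates.

Using fixed-length source codes with rates slightly above $J$ and $h_i$, respectively, let $V_S$ encode the library on block $S$, and let $V_{i,S}$ encode file $i$ on the union over $A$ of the pieces $(i,A,S)$. Set
\[
W_S=\Big(V_S,\ \bigoplus_{i\in S}V_{i,S}\Big),
\]
where shorter strings are padded with zeros.

Decoder $i$ first recovers the library on every block $A\ni i$. Now let $S\ni i$ and $j\in S\setminus\{i\}$. The string $V_{j,S}$ involves only blocks $A\supseteq S\setminus\{j\}$, and each of these contains $i$. Decoder $i$ can therefore cancel $V_{j,S}$ and obtain $V_{i,S}$. The strings $V_{i,S}$ with $S\ni i$ describe file $i$ on all the remaining blocks.

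The number of component source codes does not depend on $F$, so the error probability vanishes. Taking the closure gives \eqref{eq:code}.
\end{IEEEproof}

\subsection{Inner Bounds on $\GW$}

\begin{theorem}\label{thm:product}
Let $T\ge J\ge H(X)$, and let $h_i>0$ satisfy $h_i\ge H(X_i)$. Put $p_i=h_i/(T-J+h_i)$. Then $\GW$ contains the rate-tuple
\[
\rho_S=T\prod_{i\in S}p_i\prod_{i\notin S}(1-p_i),
\]
for which $T(\rv)\le T$ and $r_i(\rv)=Th_i/(T-J+h_i)$ for all $i$.
\end{theorem}

\begin{IEEEproof}
In Lemma~\ref{lem:code}, take $q_A=\prod_{i\in A}p_i\prod_{i\notin A}(1-p_i)$ and $f_i(A,A\cup\{i\})=q_A$. Since $h_i(1-p_i)=(T-J)p_i$, we have $h_iq_{S\setminus\{i\}}=(T-J)q_S$ for every $i\in S$. Thus \eqref{eq:code} equals $Tq_S$. Summing over all nonempty $S$ gives at most $T$, and summing over $S\ni i$ gives $Tp_i$.
\end{IEEEproof}

\begin{theorem}\label{thm:sym}
For every $N$, every symmetric rate-tuple with $\Phi(\rv)\ge1$ belongs to $\mathfrak U_N(J,h)$.
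\end{theorem}

\begin{IEEEproof}
Fix $\ell\in[N]$, and let $q$ be uniform on the sets of size $\ell$. For such a set $A$, and for $i\notin A$ and $j\in A$, take $f_i(A,(A\setminus\{j\})\cup\{i\})=q_A/\ell$. Given $S$ of size $\ell$ and $i\in S$, exactly $N-\ell$ sets $A$ have $f_i(A,S)>0$. Lemma~\ref{lem:code} with $h_i=h$ therefore gives a symmetric rate-tuple $\rv^{(\ell)}\in\GW$ that is supported on the sets of size $\ell$ and has total rate
\[
J+h\,\frac{N-\ell}{\ell}=\frac1{\omega(\ell/N)} .
\]
Hence $\Phi(\rv^{(\ell)})=1$. Every symmetric $\rv$ is a nonnegative combination of the $\rv^{(\ell)}$, and the coefficients sum to $\Phi(\rv)$. If $\Phi(\rv)\ge1$, then $\rv$ dominates a convex combination of them.
\end{IEEEproof}

\section{Multiple-Request CACM}\label{sec:mr}

For the second step we use the scheme of \cite{MN14} with a parameter $t\in\{0,\dots,K\}$. Each description is split into equal parts indexed by the $t$-subsets of receivers, and each part is cached by the receivers in its index. For each $(t+1)$-subset $\mathcal K$ of receivers, the sender transmits the sum over $k\in\mathcal K$ of the concatenated parts with index $\mathcal K\setminus\{k\}$ that receiver $k$ requests. This achieves
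\begin{equation}\label{eq:man}
M=\frac tK\,T(\rv),\qquad R=\frac{K-t}{t+1}\,\max_i r_i(\rv).
\end{equation}

For comparison, the same scheme can be applied without a Gray-Wyner step. Split the $F$ positions into blocks indexed by the $t$-subsets of receivers, cache the jointly compressed library on these blocks, and form the sums from the separately compressed requested files. For every library in $\Cc$, this gives
\begin{equation}\label{eq:direct}
R^*\Big(\frac{tJ}K\Big)\le h\,\frac{K-t}{t+1},\qquad\text{and hence}\qquad R^*(M)\le\frac{hJ}M .
\end{equation}
The second bound follows by taking $t=\min\{K,\lfloor KM/J\rfloor\}$.

For a finite set $\mathcal Q$ of nonnegative pairs, define
\[
L_{\mathcal Q}(\lambda)=\min_{(\alpha,\beta)\in\mathcal Q}\big(\sqrt{\lambda\alpha}+\sqrt\beta\big)^2,\qquad
f_{\mathcal Q}(x)=\sup_{\lambda\ge0}\big(L_{\mathcal Q}(\lambda)-\lambda x\big).
\]
We will use the two sets
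\[
\Pc^u=\Big\{\Big(\frac tK,\frac{K-t}{t+1}\Big):t=0,\dots,K\Big\},\qquad
\Pc=\{(0,K)\}\cup\Big\{\Big(\frac1s,\frac{s-1}2\Big):s=1,\dots,K\Big\}.
\]

\begin{theorem}\label{thm:ub}
For every library in $\Cc$, every $K$, and $M=xJ$ with $0<x<1$,
\[
R_{GW}(M)\le R^u_{GW}(M)\le h\min\Big\{f_{\Pc^u}(x),\ \frac4x,\ K(1-x)\Big\}.
\]
\end{theorem}

\begin{IEEEproof}
Let $g(x)=R^u_{GW}(xJ)/h$ for $x\ge0$. This function is finite and nonincreasing, and it is convex by time sharing. Using only private descriptions gives $g(0)\le K$, and using only the common description gives $g(1)=0$. Hence $g(x)\le K(1-x)$ on $[0,1]$.

Let $\sigma,\tau>1$ satisfy $1/\sigma+1/\tau=1$. Theorem~\ref{thm:product} with $T=\sigma J$ and $h_i=h$ gives receive rates at most $\tau h$. By \eqref{eq:man},
\begin{equation}\label{eq:stretch}
g(\sigma\alpha)\le\tau\beta\qquad\text{for all }(\alpha,\beta)\in\Pc^u .
\end{equation}
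Taking $\sigma=\tau=2$ and $t=\lfloor Kx/2\rfloor$ gives $g(x)\le 2K/(t+1)\le4/x$.

Finally, let $-\lambda\le0$ be a subgradient of $g$ at $x$. By \eqref{eq:stretch}, $g(x)+\lambda x\le\tau\beta+\lambda\sigma\alpha$. The infimum of the right side over $\sigma$, $\tau$ and $(\alpha,\beta)$ is $L_{\Pc^u}(\lambda)$, so $g(x)\le f_{\Pc^u}(x)$.
\end{IEEEproof}

\section{Optimality Results}\label{sec:opt}

We first prove an outer bound on $\GW$ under two conditions on the library. We then give libraries that meet the conditions, and finally apply the bound to caching.

\subsection{Outer Bound on $\GW$}

Fix $0<h\le J$, and consider the following conditions, with parameters $\eta,\gamma\ge0$ and $\delta>0$.
\begin{itemize}
\item[(C1)] For every $F$ and every function $V$ of $X^F$,
\[
\frac1N\sum_{i=1}^N I(X_i^F;V)\le\frac hJ\,H(V)+F\eta .
\]
\item[(C2)] There is a random pair $(i_0,B)$, with $i_0$ uniform on $[N]$ and $B\subseteq[N]$ nonempty, such that $H(X_B|X_{i_0})\le\gamma$ for every value of the pair, and
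\[
\PP(B\cap A\ne\emptyset)\ge\frac{\pi_A}{\pi_A+\delta}\qquad\text{for every }A\subseteq[N].
\]
\end{itemize}
Condition (C1) says that information about the library cannot be concentrated on most of the files at once. Condition (C2) says that a family of nearly identical files is likely to meet any given set of decoders whose density is well above $\delta$.

\begin{theorem}\label{thm:outer}
Suppose that a library satisfies (C1) and (C2) with $J\sqrt\delta\le h$, and let $\bar h=\frac1N\sum_iH(X_i)$. Then every $\rv\in\GW$ satisfies
\[
\Phi(\rv)\ge\Big(1-\frac{J\sqrt\delta}h\Big)\frac{\bar h}h-\frac\gamma J-\frac\eta h .
\]
\end{theorem}

\begin{IEEEproof}
It suffices to consider a sequence of codes with rates $\rv$ and vanishing error probability. List the nonempty subsets of $[N]$ as $S_1,\dots,S_L$ in order of nonincreasing size, and write $W_l$, $\rho_l$ and $\pi_l$ for $W_{S_l}$, $\rho_{S_l}$ and $\pi_{S_l}$. Let $W^{(i)}_{<l}=(W_j:j<l,\ i\in S_j)$ be the earlier descriptions seen by decoder $i$. Define
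\[
w_l(i)=\begin{cases}\frac1F\,I\big(X_i^F;W_l\,\big|\,W^{(i)}_{<l}\big),& i\in S_l,\\[2pt] 0,& i\notin S_l,\end{cases}
\qquad
\mu_l=\frac1N\sum_iw_l(i),\qquad v_l=\frac1F\,H(W_{\le l}).
\]
Since $0\le w_l(i)\le\rho_l$, we have $0\le\mu_l\le\pi_l\rho_l$.

\emph{Step 1: information delivered.} By the chain rule, $F\sum_{j\le l}w_j(i)$ is the mutual information between $X_i^F$ and those of $W_1,\dots,W_l$ that decoder $i$ sees. It is at most $I(X_i^F;W_{\le l})$, so (C1) gives
\begin{equation}\label{eq:s1}
\sum_{j\le l}\mu_j\le\frac hJ\,v_l+\eta\qquad\text{for every }l.
\end{equation}
For $l=L$, Fano's inequality gives
\begin{equation}\label{eq:fano}
\sum_{j\le L}\mu_j\ge\bar h-o(1)\qquad\text{as }F\to\infty .
\end{equation}

\emph{Step 2: useful descriptions are compressible.} Fix a value of $(i_0,B)$. For $i\in B\cap S_j$,
\[
H(W_j|W_{<j},X_B^F)\le H\big(W_j\big|W^{(i)}_{<j},X_i^F\big)
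=H\big(W_j\big|W^{(i)}_{<j}\big)-Fw_j(i)\le F\big(\rho_j-w_j(i)\big).
\]
The first term is also at most the last for $i\in B\setminus S_j$, where $w_j(i)=0$. We may choose the best $i\in B$ separately for each $j$. Moreover, $I(W_{\le l};X_B^F)\le I(W_{\le l};X_{i_0}^F)+F\gamma$. Therefore
\begin{equation}\label{eq:s2}
v_l\le\frac1F\,I(W_{\le l};X_{i_0}^F)+\gamma+\sum_{j\le l}\Big(\rho_j-\max_{i\in B}w_j(i)\Big).
\end{equation}

\emph{Step 3: averaging over $(i_0,B)$.} For $y>0$, let $A_y=\{i:w_j(i)>y\}$. This set is contained in $S_j$, so (C2) gives
\[
\EE\max_{i\in B}w_j(i)=\int_0^\infty\PP(B\cap A_y\neq\emptyset)\,dy
\ge\int_0^\infty\frac{\pi_{A_y}}{\pi_j+\delta}\,dy=\frac{\mu_j}{\pi_j+\delta}.
\]
Average \eqref{eq:s2} over $(i_0,B)$, and apply (C1) to its first term. This yields
\[
\Big(1-\frac hJ\Big)v_l\le\eta+\gamma+\sum_{j\le l}\Big(\rho_j-\frac{\mu_j}{\pi_j+\delta}\Big).
\]
Eliminating $v_l$ by means of \eqref{eq:s1}, we obtain, for every $l$,
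\begin{equation}\label{eq:prefix}
\sum_{j\le l}\bigg[\rho_j-\Big(\frac{J-h}h+\frac1{\pi_j+\delta}\Big)\mu_j\bigg]\ge-\gamma-\frac{J\eta}h .
\end{equation}

\emph{Step 4: weighting.} Let $n$ be the last index with $\pi_n\ge\sqrt\delta$, and put $\omega_l=\omega(\pi_l)$. These weights are nonincreasing, and $\omega_1=1/J$. Multiply \eqref{eq:prefix} by $\omega_l-\omega_{l+1}$ for $l<n$, and by $\omega_n$ for $l=n$. Adding the results gives
\begin{align*}
\sum_{j\le n}\omega_j\rho_j
&\ge\sum_{j\le n}\omega_j\Big(\frac{J-h}h+\frac1{\pi_j+\delta}\Big)\mu_j-\frac\gamma J-\frac\eta h\\
&\ge\frac{1-\sqrt\delta}h\sum_{j\le n}\mu_j-\frac\gamma J-\frac\eta h .
\end{align*}
The second line uses $1/(\pi_j+\delta)\ge(1-\sqrt\delta)/\pi_j$ for $j\le n$, together with $\omega_j(J-h+h/\pi_j)=1$. For $j>n$ we have $\pi_j<\sqrt\delta$, and $\rho_j\ge\mu_j/\pi_j$ gives
\[
\omega_j\rho_j\ge\frac{\mu_j}{h+(J-h)\pi_j}\ge\Big(1-\frac{J\sqrt\delta}h\Big)\frac{\mu_j}h .
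\]
Add these bounds, use $J\ge h$ and \eqref{eq:fano}, and let $F\to\infty$.
\end{IEEEproof}

\subsection{A Worst-Case Library}

Let $1\le a\le b$ be integers and $0<\theta\le1$. Let $U$ be uniform on $\FF_2^b$, and let $E$ be an independent Bernoulli($\theta$) variable. The \emph{matrix library} has one file for each $G\in\FF_2^{a\times b}$, namely
\[
X_G=\begin{cases}GU,&E=1,\\ *,&E=0.\end{cases}
\]
Requests of the form $GU$ were considered for caching in \cite{WSJTC20}. The erasure $*$ serves only to scale the entropies.

\begin{lemma}\label{lem:matrix}
The matrix library satisfies
\[
H(X)\le H_b(\theta)+\theta b,\qquad H(X_G)\le H_b(\theta)+\theta a,\qquad \bar h\ge\theta(a-1).
\]
If $a/b\le h/J$, it satisfies (C1) with $\eta=H_b(\theta)$. For every integer $m\ge1$, it satisfies (C2) with $\gamma=\theta m$ and $\delta=2^{-m}$.
\end{lemma}

\begin{IEEEproof}
The library is determined by $E$ and, when $E=1$, by $U$. Also, $H(X_G)=H_b(\theta)+\theta\operatorname{rank}G$. For uniform $G$, the expected size of the left kernel is $\EE\,2^{a-\operatorname{rank}G}=1+(2^a-1)2^{-b}\le2$. Jensen's inequality gives $\EE\operatorname{rank}G\ge a-1$. This proves the entropy bounds.

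For (C1), condition on a value $e$ of $E^F$, and let $\tilde U$ be the matrix whose columns are the unerased copies of $U$. Then $X_G^F$ is equivalent to $G\tilde U$. For an invertible $b\times b$ matrix $P$, the rows $\xi_1,\dots,\xi_b$ of $P\tilde U$ are independent. Hence, for $\mathcal I\subseteq[b]$,
\[
I(\xi_{\mathcal I};V|E^F=e)\le\sum_{j\in\mathcal I}I(\xi_j;V|\xi_{<j},E^F=e).
\]
The average of the right side over the sets $\mathcal I$ of size $s$ is at most $(s/b)H(V|E^F=e)$. When $P$ is uniform, its rows in $\mathcal I$ span a uniform subspace of dimension $s$. So do the rows of a uniform matrix $G$ of rank $s$. Since every rank is at most $a$,
\[
\frac1N\sum_GI(X_G^F;V)\le H(E^F)+\frac1N\sum_GI(X_G^F;V|E^F)\le FH_b(\theta)+\frac ab\,H(V).
\]

For (C2), draw $G\in\FF_2^{a\times b}$ and $D\in\FF_2^{m\times b}$ independently and uniformly, and take
\[
i_0=G,\qquad B=\{G+CD:C\in\FF_2^{a\times m}\}.
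\]
The file $X_G$ reveals $E$. When $E=1$, the $m$ bits $DU$ then determine all of $X_B$. Thus $H(X_B|X_G)\le\theta m$.

The hitting probability follows from a second moment computation with the characters of the space of matrices, which are classical \cite{Del78}. Given a set $A$ of matrices, let $\zeta=2^{-am}\sum_C1_A(G+CD)$. Then $\EE\zeta=\pi_A$. Let $C$ be uniform and independent of $(G,D)$, let $\langle\cdot,\cdot\rangle$ be the entrywise inner product, and let $\hat1_A(\Lambda)=\EE[1_A(G)(-1)^{\langle\Lambda,G\rangle}]$. Then
\[
\EE\zeta^2=\EE\big[1_A(G)1_A(G+CD)\big]=\sum_{\Lambda\in\FF_2^{a\times b}}\hat1_A(\Lambda)^2\;\EE(-1)^{\langle\Lambda,CD\rangle}.
\]
The last expectation equals $\PP(\Lambda D^{\mathsf T}=0)=2^{-m\operatorname{rank}\Lambda}$. By Parseval's identity, $\EE\zeta^2\le\pi_A^2+2^{-m}\pi_A$. For nonempty $A$, the Cauchy--Schwarz inequality now gives
\[
\PP(B\cap A\ne\emptyset)=\PP(\zeta>0)\ge\frac{(\EE\zeta)^2}{\EE\zeta^2}\ge\frac{\pi_A}{\pi_A+2^{-m}} .
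\]
\end{IEEEproof}

\subsection{Optimality of the Proposed Gray-Wyner Scheme}

The following theorem is the main result.

\begin{theorem}\label{thm:main}
Let $0<h\le J$ and $0<\epsilon<1$. For every sufficiently large $N$, there is an $N$-file library in $\Cc$ such that $\Phi(\rv)\ge1-\epsilon$ for all $\rv\in\GW$. Consequently, for all such $N$,
\[
\{\rv\text{ symmetric}:\Phi(\rv)\ge1\}\ \subseteq\ \mathfrak U_N(J,h)\ \subseteq\ \{\rv\text{ symmetric}:\Phi(\rv)\ge1-\epsilon\}.
\]
\end{theorem}

\begin{IEEEproof}
Let $\epsilon'=\epsilon/4$, and fix $m$ with $2^{-m/2}J/h\le\epsilon'$. Consider the matrix library with
\[
b=\lceil aJ/h\rceil,\qquad \theta=(1-\epsilon')J/b,
\]
and let $a\to\infty$. Then $\theta\to0$, so $\eta=H_b(\theta)$ and $\gamma=\theta m$ tend to zero. Also, $\theta b=(1-\epsilon')J$, $\theta a\le(1-\epsilon')h$, and $\theta(a-1)\to(1-\epsilon')h$. By Lemma~\ref{lem:matrix}, the library is in $\Cc$ for large $a$. By Theorem~\ref{thm:outer}, for large $a$ every rate-tuple in its region has $\Phi\ge1-3\epsilon'$. Fix one such library, and let $N_1$ be its number of files.

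For $N\ge N_1$, take $n=\lfloor N/N_1\rfloor$ copies of each of these files, and let the remaining files be constant. The new library is in $\Cc$. Let $\rv$ be in its region. For each original file, select one of its $n$ decoders uniformly at random. Merge the descriptions that reach the same selected decoders, and discard those that reach none. The result is an achievable rate-tuple for the original library.

Let $\pi_S'$ be the fraction of selected decoders in $S$, and let $c=N/(nN_1)\ge1$. Then $\EE\pi'_S\le c\pi_S$. Since $\omega$ is increasing and concave with $\omega(0)=0$,
\[
1-3\epsilon'\le\sum_S\rho_S\,\EE\,\omega(\pi_S')\le\sum_S\rho_S\,\omega(c\pi_S)\le c\,\Phi(\rv).
\]
As $N\to\infty$, $c\to1$. This proves the first claim and the right inclusion. The left inclusion is Theorem~\ref{thm:sym}.
\end{IEEEproof}

\begin{corollary}\label{cor:tr}
\begin{enumerate}
\item Let $0<r\le T$. Every library in $\Cc$ has a rate-tuple in $\GW$ with transmit rate at most $T$ and all receive rates at most $r$ if and only if
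\begin{equation}\label{eq:tr}
\frac{J-h}T+\frac hr\le1 .
\end{equation}
\item Let $\sigma,\tau\ge1$. Every library has a rate-tuple $\rv\in\GW$ with $T(\rv)\le\sigma H(X)$ and $r_i(\rv)\le\tau H(X_i)$ for all $i$ if and only if
\[
\frac1\sigma+\frac1\tau\le1 .
\]
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
If \eqref{eq:tr} holds and $r\le T$, then $T\ge J$ and $r\ge Th/(T-J+h)$, so Theorem~\ref{thm:product} applies. Conversely, suppose that $\rv\neq 0$ has transmit rate at most $T$ and average receive rate $\bar r=\sum_S\pi_S\rho_S$ at most $r$. Jensen's inequality gives
\[
\Phi(\rv)\le T(\rv)\,\omega\Big(\frac{\bar r}{T(\rv)}\Big)=\Big(\frac{J-h}{T(\rv)}+\frac h{\bar r}\Big)^{-1}\le\Big(\frac{J-h}T+\frac hr\Big)^{-1}.
\]
Theorem~\ref{thm:main} with $\epsilon\to0$ yields \eqref{eq:tr}. This direction does not use $r\le T$.

For the second part, suppose that $1/\sigma+1/\tau\le1$. Discard the constant files, and apply Theorem~\ref{thm:product} with $J=H(X)$, $h_i=H(X_i)$ and $T=\sigma J$. Then $r_i(\rv)\le\sigma h_i/(\sigma-1)\le\tau h_i$. Conversely, if $(\sigma,\tau)$ works for all libraries, then \eqref{eq:tr} holds with $T=\sigma J$ and $r=\tau h$, for all $h\le J$. Let $h/J\to0$.
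\end{IEEEproof}

\begin{remark}
In the storage problem of \cite{NRR05}, a query asks for a subset $Q$ of the sources. Treating each $X_Q$ as a file does not change the joint entropy. Hence storage rate $2H(X)$ allows every query to be answered at retrieval rate at most $2H(X_Q)$. The converse uses only the average receive rate, so it also applies when the files are queried uniformly at random.
\end{remark}

\begin{remark}
For large $J/h$, the worst case needs neither large alphabets nor exponentially many files. The following two libraries each avoid one of these features.

First take all parities of $k$ fair bits, that is, $a=\theta=h=1$ and $b=J=k$. Here $\bar h=1-2^{-k}$. With $m=\lceil4\log k\rceil$, Theorem~\ref{thm:outer} gives $\Phi\ge1-O((\log k)/k)$. This library also shows the role of block coding. For $F=1$, linear storage amounts to a covering code (see \cite{RRT23}), and by counting, $2k$ stored bits force some parity to read $\Omega(k)$ of them. For large $F$, two bits per source symbol suffice.

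Next take the $N=q^2$ values of a uniform bivariate polynomial over $\FF_q$ of degree less than $d$ in each variable, where $d\ge2$ and $q$ is a power of two with $d^6\le q\le2d^6$. Here $h=\log q$ and $J=d^2h$. The files on any $d\times d$ grid are independent, and averaging over grids gives (C1) with $\eta=0$. Let $B=\{i_0+sv:s\in\FF_q\}$, with $i_0$ and $v$ independent and uniform on $\FF_q^2$. The points $i_0+sv$ are pairwise independent, and the polynomial has degree less than $2d$ in $s$ along them. So (C2) holds with $\delta=1/q$ and $\gamma=2dh$. Thus $\Phi\ge1-3/d$, with $N\le4(J/h)^6$.
\end{remark}

\subsection{Lower Bound on $R_{MR}(M,\rv)$}

To apply Theorem~\ref{thm:main} to caching, we need a converse for the second step that is linear in $\rv$. The following lemma adapts the converses of Yu, Maddah-Ali and Avestimehr \cite{YMA19,YMA18} and of Wan, Tuninetti and Piantanida \cite{WTP16} to descriptions of different popularities. The idea of combining popularity levels through a subset entropy inequality appears in \cite{HKD17}.

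\begin{lemma}\label{lem:mr}
For every $\rv$, $K$, $M$ and $\nu>0$,
\[
(1+K\nu)R_{MR}(M,\rv)+\nu M\ge\sum_S\rho_S\min_{(\alpha,\beta)\in\Pc}(\nu\alpha+\pi_S\beta).
\]
The same holds for $R^u_{MR}(M,\rv)$ with $\Pc^u$ in place of $\Pc$.
\end{lemma}

\begin{IEEEproof}
Order the descriptions as in the proof of Theorem~\ref{thm:outer}, and let $\tilde\pi_l=\min\{\pi_l,\nu\}$. Both $\Pc$ and $\Pc^u$ contain $(1,0)$, and all their points satisfy $\alpha+\beta\ge1$. The minimum in the lemma therefore equals $\nu$ whenever $\pi_S\ge\nu$, and it suffices to prove the bound with $\tilde\pi_l$ in place of $\pi_l$.

\emph{The rate.} Consider a sequence of schemes with rate $R$. Fix an ordering of the receivers and a demand, and let $D_j=(W_S:d_j\in S)$. By Fano's inequality,
\[
H(Y_{\mathbf d}|Z_{<j},D_{<j})\ge H(D_j|Z_{\le j},D_{<j})+H(Y_{\mathbf d}|Z_{\le j},D_{\le j})-o(F).
\]
Summing over $j$ gives $FR\ge\sum_jH(D_j|Z_{\le j},D_{<j})-o(F)$. Average the $j$th term over a uniform $d_j$, with the earlier requests fixed. By the chain rule, the average is at least
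\[
\sum_l\tilde\pi_lH(W_l|W_{<l},Z_{\le j},D_{<j})
\ge\sum_l\tilde\pi_lH(W_l|W_{<l},Z_{\le j})-\nu H(D_{<j}|Z_{\le j}).
\]
Here we used $\tilde\pi_l\le\nu$ and $\sum_lI(W_l;D_{<j}|W_{<l},Z_{\le j})\le H(D_{<j}|Z_{\le j})$. The last entropy is at most $FR+o(F)$, again by Fano's inequality.

Let $y_{j,l}$ be the average of $I(W_l;Z_{\le j}|W_{<l})/F$ over all orderings of the receivers. Then $0\le y_{1,l}\le\dots\le y_{K,l}\le\rho_l$. Since the descriptions are independent and uniform, we obtain
\begin{equation}\label{eq:rate}
(1+K\nu)R\ge\sum_l\tilde\pi_l\sum_{j=1}^K(\rho_l-y_{j,l})-o(1).
\end{equation}

\emph{Uncoded prefetching.} Consider a bit of $W_l$ that is cached at $t$ receivers. In a random ordering, the expected number of receivers before the first of these is $(K-t)/(t+1)$, where all $K$ are counted if $t=0$. The bit therefore contributes $\tilde\pi_l(K-t)/(t+1)$ to $F$ times the sum in \eqref{eq:rate}. It contributes $t/K$ to the average cache size, which is at most $FM$. Summing over the bits proves the claim for $\Pc^u$.

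\emph{Arbitrary prefetching.} Han's inequality \cite[Thm.~17.6.1]{CT06} states that the average joint entropy of $j$ out of $K$ random variables, divided by $j$, is nonincreasing in $j$. The caches are functions of the descriptions, so $\sum_{l'\ge l}y_{j,l'}$ is the average of $H(Z_{\le j}|W_{<l})/F$. Hence
\begin{equation}\label{eq:han}
\sum_ly_{1,l}\le M,\qquad
\sum_{l'\ge l}\Big(\frac{y_{j,l'}}j-\frac{y_{j+1,l'}}{j+1}\Big)\ge0\quad\text{for all $l$ and $1\le j<K$}.
\end{equation}
Define $c_{j,l}=\min\{1,\tilde\pi_lj(j+1)/(2\nu)\}$ for $0\le j<K$, and $c_{K,l}=1$. The weights $1-c_{j,l}$ are nonnegative and nondecreasing in $l$, so \eqref{eq:han} implies
\[
M\ge\sum_l\bigg[y_{1,l}-\sum_{j=1}^{K-1}(1-c_{j,l})\Big(\frac{y_{j,l}}j-\frac{y_{j+1,l}}{j+1}\Big)\bigg]
=\sum_l\sum_{j=1}^K\frac{c_{j,l}-c_{j-1,l}}j\,y_{j,l}.
\]
Add $\nu$ times this to \eqref{eq:rate}. The $l$th term on the right is affine in $(y_{1,l},\dots,y_{K,l})$. Its minimum is thus attained at a vertex $y_{j,l}=\rho_l1\{j>u\}$ with $u\in\{0,\dots,K\}$, where it equals $\rho_l$ times
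\begin{equation}\label{eq:vertex}
\tilde\pi_lu+\nu\sum_{j>u}\frac{c_{j,l}-c_{j-1,l}}j .
\end{equation}
Let $s$ be the least $j$ with $c_{j,l}=1$. The summand in \eqref{eq:vertex} is $\tilde\pi_l/\nu$ for $j<s$, it is $1/s-\tilde\pi_l(s-1)/(2\nu)$ for $j=s$, and it is zero for $j>s$. There are three cases.
\begin{itemize}
\item If $u<s$, then \eqref{eq:vertex} equals $\nu/s+\tilde\pi_l(s-1)/2$.
\item If $s\le u<K$, then $\tilde\pi_ls(s+1)/2\ge\nu$, so \eqref{eq:vertex} is at least $\tilde\pi_ls\ge\nu/s+\tilde\pi_l(s-1)/2$.
\item If $u=K$, then \eqref{eq:vertex} equals $\tilde\pi_lK$.
\end{itemize}
In each case it is at least $\min_{\Pc}(\nu\alpha+\tilde\pi_l\beta)$.
\end{IEEEproof}

\subsection{Worst-Case Performance of GW-CACM}

\begin{theorem}\label{thm:twostep}
Fix $K$ and $0<x<1$, let $M=xJ$, and let $J/h\to\infty$. Then
\[
\frac{\bar R^u_{GW}(M)}h\to f_{\Pc^u}(x),\qquad
f_{\Pc}(x)-o(1)\le\frac{\bar R_{GW}(M)}h\le f_{\Pc^u}(x).
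\]
In addition:
\begin{enumerate}
\item If $K\le5$, then $\bar R_{GW}(M)/h\to K(1-x)$. For these $K$, the supremum of $R_{GW}/R^*$ over all libraries and cache capacities with $R^*>0$ equals $K$.
\item If $K\ge4/x$, then $2/x-5/2-o(1)\le\bar R_{GW}(M)/h\le4/x$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The upper bounds on $\bar R_{GW}$ and $\bar R^u_{GW}$ are in Theorem~\ref{thm:ub}. For the lower bounds, fix $\lambda>0$ and put $\nu=\lambda h/J$. By the Cauchy--Schwarz inequality,
\[
\frac{\nu\alpha+\pi\beta}{\omega(\pi)}\ge\Big(1-\frac hJ\Big)(\nu\alpha+\pi\beta)\Big(J+\frac h\pi\Big)
\ge\Big(1-\frac hJ\Big)h\big(\sqrt{\lambda\alpha}+\sqrt\beta\big)^2 .
\]
The right side of Lemma~\ref{lem:mr} is therefore at least $(1-h/J)\,h\,L_{\Pc}(\lambda)\,\Phi(\rv)$. Apply this to the libraries of Theorem~\ref{thm:main}, and let $\epsilon\to0$. This gives
\[
\Big(1+\frac{K\lambda h}J\Big)\frac{\bar R_{GW}(M)}h+\lambda x\ge\Big(1-\frac hJ\Big)L_{\Pc}(\lambda).
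\]
Letting $h/J\to0$ and then optimizing over $\lambda$ gives the lower bound $f_{\Pc}(x)$. The same argument gives $f_{\Pc^u}(x)$ under uncoded prefetching.

For item 1, take $\lambda=K$. The points $(0,K)$ and $(1,0)$ of $\Pc$ both give the value $K$ in $L_{\Pc}(K)$. For $s\ge2$, the inequality $(\sqrt{K/s}+\sqrt{(s-1)/2})^2\ge K$ is equivalent to
\[
K\le\frac{s(\sqrt s+1)}{2(\sqrt s-1)} .
\]
The right side exceeds $5.5$ for $s=2,3,4,5$. Hence $L_{\Pc}(K)=K$ and $f_{\Pc}(x)\ge K(1-x)$, which matches Theorem~\ref{thm:ub}.

For the ratio, any CACM scheme yields a Gray-Wyner code with common description $Z_1$ and private descriptions $Y_{(i,\dots,i)}$, $i\in[N]$. Caching the former and sending the requested private descriptions shows that $R_{GW}\le KR^*$. Also, $R_{GW}\ge R^*$: adding independent uniform masks makes any descriptions independent and uniform, and some fixed choice of masks keeps the error probability small. This settles $K=1$. For $2\le K\le5$, take $x=(K-1)/K$. Then $\bar R_{GW}(M)/h\to1$, while \eqref{eq:direct} gives $R^*(M)\le h/K$ for every library in $\Cc$.

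For item 2, take $\lambda=2/x^2$. Using $\sqrt{1-1/s}\ge1-1/s$ and then the arithmetic-geometric mean inequality,
\[
\Big(\sqrt{\frac\lambda s}+\sqrt{\frac{s-1}2}\Big)^2
\ge\frac{2(1-x)}{x^2s}+\frac s2+\frac2x-\frac12
\ge\frac{2\sqrt{1-x}}x+\frac2x-\frac12\ge\frac4x-\frac52 .
\]
The point $(0,K)$ gives $K\ge4/x$. Subtracting $\lambda x=2/x$ shows that $f_{\Pc}(x)\ge2/x-5/2$.
\end{IEEEproof}

\begin{remark}
The rate $hK(1-x)$ in item 1 is attained by identical caches and separate transmissions to each receiver. Thus, for $K\le5$, the coded multicast gain of \eqref{eq:direct} is lost entirely in the worst case, whichever Gray-Wyner code and correlation-unaware second step are used. With many receivers the gain returns. The two-step rate is at most $4hJ/M$ for every library in $\Cc$ and every $K$, compared with the guarantee $hJ/M$ in \eqref{eq:direct}. By item 2, the constant $4$ cannot be replaced by any number below $2$.
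\end{remark}

\section{Conclusions}\label{sec:concl}

We have determined the symmetric rate region of the Gray-Wyner network for the worst-case library with given bounds on the joint and file entropies, in the limit of many files. The region is a half-space, and it is attained by a code that uses no structure of the source beyond these entropies. The same code and converse give the exact universal trade-off $1/\sigma+1/\tau\le1$ between transmit and receive overheads. They also give the worst-case rate of two-step caching as $J/h\to\infty$, for up to five receivers or under uncoded prefetching.

The matching converses are worst-case statements, and a particular library may have a larger region. The worst-case region for a fixed small $N$ and for asymmetric rate-tuples is not determined here, nor is the two-step rate with coded prefetching and more than five receivers. The construction uses block lengths that can be exponential in $N$, and it would be useful to know how much of the trade-off survives with short blocks.

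\end{document}
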